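\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\mH}{\mathcal H}
\newcommand{\mO}{\mathcal O}
\newcommand{\mA}{\mathcal A}
\newcommand{\mP}{\mathcal P}
\newcommand{\mM}{\mathcal M}
\newcommand{\mS}{\mathcal S}
\newcommand{\om}{\omega}
\newcommand{\Om}{\Omega}
\newcommand{\ep}{\epsilon}
\newcommand{\Ran}{\operatorname{Ran}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Exact Controllability with One Control for the Wave Equation on a Graph in a Generic Alternating Magnetic Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} The wave equation on a graph with a cycle cannot be exactly controlled by forces at the vertices. It is shown that an arbitrarily weak magnetic potential $a(x)\cos(\om t+\theta)$ removes this obstruction on every compact connected graph. The potential may be confined to short intervals, provided they meet every cycle and every path joining two uncontrolled (Dirichlet) boundary vertices, and this condition is necessary. Let $L$ be the total length and let $T>4L$. For all but countably many $\om$ and an open dense set of profiles $a$, one control at one vertex then gives exact controllability in time $T$. Suitable slow fields allow any $T>2L$, while with one control no field allows $T<2L$. The proof combines a dynamical construction of controls, Ax's transcendence theorem, and a perturbation argument.

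\section{Introduction}

Whether a vibrating network can be steered from a few of its vertices is a basic question in control theory on graphs (see the monographs \cite{AI}, \cite{DZ}, \cite{LLS}). The answer depends on the topology. On a tree, controls at all boundary vertices but one give exact controllability, see e.g. \cite{DZ}, \cite{AZ1}. A cycle carries high frequency waves that almost vanish at every vertex, and then no set of boundary controls is enough \cite[Theorem VII.5.1]{AI}.

The positive results for graphs with cycles therefore place controls on the cycles. Avdonin, Edward and Zhao \cite{AEZ} controlled the lasso graph by a boundary control together with a jump control at the interior vertex, and proved that neither control suffices alone. General graphs were treated in \cite{AZ2}, \cite{AE}, and other vertex conditions in \cite{AEL}. Ammari, Duca, Joly and Le Balc'h \cite{ADJL} showed that, under Dirichlet boundary conditions, control distributed over an open set is exact if and only if the set meets every cycle and every path between two boundary vertices.

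In this paper we show that the interior controls can be replaced by a fixed, arbitrarily weak, sinusoidal magnetic potential which does not depend on the target. One scalar control then suffices, however many cycles there are. Magnetic fluxes were used by Kurasov \cite{Ku} to solve inverse problems on graphs with cycles. Time dependence was used by Castro \cite{Ca}, who controlled a string from a moving point. We know of no earlier exact controllability result for general graphs with a number of controls independent of the graph.

We now fix notation. Let $\Om$ be a compact connected metric graph, with loops and multiple edges allowed. Each edge $e$ is identified with $(0,l_e)$, and $L=\sum l_e$. The number of independent cycles is $\beta$, the degree of a vertex $v$ is $d_v$, and $\partial u_j(v)$ is the derivative at $v$ into the $j$th incident edge. Let $V_c$ be any nonempty set of vertices, and let $V_D$ be the set of boundary vertices not in $V_c$. Let $q\in L^1(\Om)$ be real. Solutions and controls are complex valued.

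Choose a set $F$ of edges, and in each of them an open interval whose closure lies inside the edge. Let $\mO$ be the union of these intervals. Let $\mA$ be the Banach space of real $C^1$ functions on $\Om$ that vanish outside $\mO$.

{\bf The control problem.} We consider the initial boundary value problem
\begin{equation}\label{eq}
u_{tt}-(\partial_x-iA(x,t))^2u+q(x)u=0\quad\mbox{on each edge},
\end{equation}
\begin{equation}\label{vc1}
u(\cdot,t)\mbox{ is continuous on }\Om,\qquad u(v,t)=0,\quad v\in V_D,
\end{equation}
\begin{equation}\label{vc2}
\sum_j\partial u_j(v,t)=f_v(t),\quad v\in V_c,\qquad \sum_j\partial u_j(v,t)=0,\quad v\notin V_c\cup V_D,
\end{equation}
\begin{equation}\label{ic}
u(x,0)=u_t(x,0)=0.
\end{equation}
Unless stated otherwise,
\begin{equation}\label{field}
A(x,t)=a(x)p(t),\qquad p(t)=\cos(\om t+\theta),\qquad a\in\mA .
\end{equation}
Put $\mH=L^2(\Om)$, let $\mH^1_0$ be the space of edgewise $H^1$ functions satisfying \eqref{vc1}, and put $X=\mH^1_0\times\mH$. The system is {\it exactly controllable} in time $T$ if for every $(\phi_1,\phi_2)\in X$ there is $f=(f_v)\in L^2(0,T)^{V_c}$ with
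$$u(\cdot,T)=\phi_1,\qquad u_t(\cdot,T)=\phi_2,\qquad \|f\|_{L^2}\le C\|(\phi_1,\phi_2)\|_X ,$$
where $C$ is independent of the target. Our geometric hypothesis is the following.

\medskip
{\bf (C)} {\it Every cycle, and every path joining two distinct vertices of $V_D$, meets $\mO$.}
\medskip

Let $\Gamma\subset\bR$ be the group generated by the lengths $l_e$. We call $\om>0$ {\it admissible} if the numbers $e^{i\om\gamma}$, $\gamma\in\Gamma$, are linearly independent over $\bQ$. A nontrivial exponential sum has isolated zeros, so all but countably many $\om$ are admissible. If the lengths are algebraic, every algebraic $\om>0$ is admissible by the Lindemann--Weierstrass theorem.

Our main result is the following.

\begin{thm}\label{thm1}
Assume {\rm (C)}. Let $\om$ be admissible and let $T>4L$. There is an open dense set of profiles $a\in\mA$ for which the system \eqref{eq}--\eqref{field} is exactly controllable in time $T$, for every $\theta$.
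\end{thm}

The set $V_c$ may be a single vertex, and both $a$ and the intervals may be as small as we wish. Nothing is assumed about the lengths or about $q$. If $V_D$ has at most one element, then (C) holds with one interval on each of the $\beta$ edges outside a spanning tree. In this sense the theorem on trees extends to all graphs.

Slow fields give the optimal time for one control.

\begin{thm}\label{thm2}
Assume {\rm (C)} and let $T>2L$. There exist $\theta$ and $\om_0>0$ such that, for all but countably many $\om\in(0,\om_0)$, there are arbitrarily small $a\in\mA$ for which the system is exactly controllable in time $T$.
\end{thm}

The next theorem shows that condition (C), the time dependence, and the bound $2L$ are all needed.

\begin{thm}\label{thm3}
Let $A(x,t)$ be any real $C^1$ function vanishing for $x\notin\mO$. The system \eqref{eq}--\eqref{ic} is not exactly controllable in time $T$ in each of the following cases:

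a) condition {\rm (C)} fails;

b) $A$ is independent of $t$, and $\beta+|V_D|\ge2$;

c) there is one control, and $T<2L$.
\end{thm}

For the lasso with its boundary control we have $\beta+|V_D|=1$, and there a constant flux is already enough (Proposition \ref{lasso}).

The key step is to take a trajectory that starts and ends at rest, and to differentiate it with respect to the phase gained in one passage through $\mO$. The derivative of the control cancels a source placed at that passage. This is related to Gromov's algebraic solvability of underdetermined systems \cite{Gr}, as used in control theory by Coron and Lissy \cite{CL}. The reduction to difference equations is standard, see e.g. \cite{CFMS}, and so is the separate treatment of high and low frequencies \cite{BLR}.

In Section \ref{s2} we represent the solution by travelling waves, up to a compact error. These waves are controlled in Section \ref{s3}. Theorems \ref{thm1} and \ref{thm2} are proved in Section \ref{s4}, and Theorem \ref{thm3} in Section \ref{s5}.

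\section{Solution representations}\label{s2}

In this section $A$ may be any function as in Theorem \ref{thm3}.

\subsection{Solutions with point forces}

Write $D=\partial_x-iA$ and $P=\partial_t^2-D^2+q$. On a bounded interval $I=(t_-,t_+)$ we consider $Pu=h$, with \eqref{vc1}, \eqref{vc2} and zero state at $t_-$. A control $f_v$ is the same as the point force $-f_v\delta_v$. For a point $x_0\in\Om$ we use the space of forces
$$\mS=L^1(\Om;L^2(I))\oplus L^2(I)\delta_{x_0},$$
and for solutions we use the norms
$$\|u\|_0=\sup_{t\in I}\|(u,u_t)\|_X,\qquad
\|u\|_1=\|u\|_0+\operatorname*{ess\,sup}_{x}\big(\|u_t(x,\cdot)\|_{L^2(I)}+\|u_x(x,\cdot)\|_{L^2(I)}\big).$$
Sets bounded in $\|\cdot\|_0$ are precompact in $C(\Om\times\overline I)$.

\begin{lemma}\label{wp}
A) There is a unique finite energy solution $u=U(f,h)$, and $\|u\|_1\le C(\|f\|_{L^2}+\|h\|_{\mS})$.

B) For $k\in L^2(I)$, the map $x\mapsto U(0,k\delta_x)$ is continuous in $\|\cdot\|_0$. For $h\in L^1(\Om;L^2(I))$ we have $U(0,h)=\int_\Om U(0,h(x,\cdot)\delta_x)\,dx$.

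C) The homogeneous problem has an invertible propagator $E(t,t')$ on $X$. For the field \eqref{field}, $U$ and $E(t,t')$ are real analytic in $(a,\theta)$ in the operator norm.
\end{lemma}
Proof: First let $A=q=0$. For the force $k\delta_x$, d'Alembert's formula gives $u_t\pm u_x$, on each edge cut at $x$, as a linear combination of boundedly many translates of $k$. This yields the estimate and the continuity in $x$. Integration in $x$ covers $L^1(\Om;L^2(I))$, and Duhamel's formula gives the same estimate for forces in $L^1(I;\mH)$.

In general, we treat $qu$ as a force of the first kind and $2iAu_x+(iA_x+A^2)u$ as a force of the second kind. On a time interval of length $\tau\le1$ their norms are at most $C\tau^{1/2}\|u\|_0$. Thus successive approximations converge, and A), B) follow. The same argument with nonzero data, in either time direction, gives $E$. These forces depend analytically on $(a,\theta)$, which gives C). $\Box$

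\medskip
Let $Wf\in X$ be the state of $U(f,0)$ at $t_+$. By the open mapping theorem, exact controllability means that $W$ is onto.

We call the codimension of the range of a bounded Hilbert space operator its {\it defect}. We use the following standard facts, obtained by applying perturbation theory \cite{Ka} to $WW^*$.

\begin{itemize}
\item[(F1)] An operator of finite defect has closed range. The defect remains finite under compact perturbations, and does not increase under small ones.
\item[(F2)] In a continuous, resp. analytic, family of constant finite defect, the orthogonal projections onto the kernel and the range are continuous, resp. analytic.
\item[(F3)] In a real analytic family of finite defect parametrized by $\bR$, the defect takes its minimal value outside a discrete set.
\end{itemize}

\subsection{Representation by travelling waves}

For $h=0$, the functions $r_\pm=u_t\mp Du$ satisfy
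\begin{equation}\label{riem}
(\partial_t\pm D)r_\pm=(-q\pm iA_t)u .
\end{equation}
The {\it transport system} is obtained by dropping the right hand side and keeping the vertex conditions.

A {\it bond} $b$ is an edge with a direction. It has origin $o(b)$, length $l_b$, and reverse $\bar b$. Let $r_b(t)$ be the wave leaving $o(b)$ along $b$ at time $t$. In the transport system, the wave arriving along $b$ at time $t$ is
$$\hat r_b(t)=z_b(t-l_b)\,r_b(t-l_b),\qquad z_b(t)=\exp\Big(i\int_0^{l_b}A_b(x,t+x)\,dx\Big).$$
Here $A_b=A$ if $b$ has the direction of increasing $x$, and $A_{\bar b}(x,t)=-A_b(l_b-x,t)$. For the field \eqref{field},
\begin{equation}\label{phase}
z_b(t)=\exp\big(i\Re (c_be^{i(\om t+\theta)})\big),\qquad c_b=c_e:=\int_ea(x)e^{i\om x}dx,\qquad c_{\bar b}=-e^{i\om l_e}\,\overline{c_e},
\end{equation}
where in the last two formulas $b$ is the edge $e$ with its given direction.

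At $v=o(b)$ we have $r_b+\hat r_{\bar b}=2u_t(v,t)$, and $\hat r_{\bar b}-r_b$ is twice the derivative along $b$. So the vertex conditions become
\begin{equation}\label{tr}
\mP r:=r-S\hat r=\sum_{v\in V_c}g_v{\bf e}_v,\qquad g_v=-2f_v/d_v .
\end{equation}
Here ${\bf e}_v$ is the indicator vector of the bonds leaving $v$, and for $v=o(b)$,
$$(S\hat r)_b=\frac2{d_v}\sum_{o(b')=v}\hat r_{\bar b'}-\hat r_{\bar b}\quad(v\notin V_D),\qquad (S\hat r)_b=-\hat r_{\bar b}\quad(v\in V_D).$$
The matrix $S$ is orthogonal. The state $(r_+,r_-)\in\mH^2$ at time $\tau$ is unitarily identified with the restrictions of the $r_b$ to $(\tau-l_b,\tau)$, and the uncontrolled evolution is unitary. Let $W^0f$ be the state of the transport system at $t_+$.

\begin{lemma}\label{comp}
The difference between $(r_+,r_-)$ and the solution of the transport system is a compact function of $f$ with values in $C(\overline I;\mH^2)$. Furthermore, $W$ has finite defect if and only if $W^0$ does.
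\end{lemma}
Proof: The map $f\mapsto u\in C(\Om\times\overline I)$ is compact. Hence so is the map from $f$ to the right hand side of \eqref{riem} in $L^1(\Om;L^2(I))$. Integration along characteristics gives the first claim. The map
$$J(\phi_1,\phi_2)=(\phi_2-D\phi_1,\phi_2+D\phi_1),$$
with $D$ taken at $t_+$, is Fredholm from $X$ to $\mH^2$. Since $JW-W^0$ is compact, the second claim follows from (F1). $\Box$

\section{Control of the travelling waves}\label{s3}

\subsection{Pulses with independent phases}

In this subsection we regard the phases $z_b(t)$, for $t\in\bR$ and $b$ lying over an edge of $F$, as independent indeterminates. For the other bonds $z_b=1$. Let $K$ be the field they generate over $\bQ$.

Let $\mathcal C$ be the $K$-vector space with a basis of {\it pulses} $\delta_{b,t}$. We write $y_b(t)$ for the coefficient of $\delta_{b,t}$ in $y\in\mathcal C$. In accordance with \eqref{tr}, put
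\begin{equation}\label{P}
\mP\delta_{b,t}=\delta_{b,t}-z_b(t)\sum_{b'}S_{b'b}\,\delta_{b',t+l_b},\qquad {\bf e}_{v,t}=\sum_{o(b)=v}\delta_{b,t}.
\end{equation}
Let $\mM=\mathcal C/\mP\mathcal C$, and write $\equiv$ for equality in $\mM$. An identity in $\mathcal C$ remains true if all times, including those in the indeterminates, are shifted by the same number.

\begin{lemma}\label{basis}
For any $\tau$, the pulses $\delta_{b,t}$ with $\tau-l_b<t\le\tau$ form a basis of $\mM$. The coordinates of any pulse in this basis are Laurent polynomials in the phases.
\end{lemma}
Proof: A pulse with $t+l_b\le\tau$ can be moved forward by \eqref{P}. A pulse with $t>\tau$ can be moved backward, because orthogonality of $S$ gives
$$\delta_{b',t}\equiv\sum_bS_{b'b}\,z_b(t-l_b)^{-1}\delta_{b,t-l_b}.$$
Both processes end at the stated pulses after finitely many steps.

Suppose $y\ne0$ and $\mP y$ is a combination of these pulses. An earliest pulse of $y$ also occurs in $\mP y$, so its arrival time $t+l_b$ exceeds $\tau$. Let $t'>\tau$ be the latest arrival time of a pulse of $y$. Then $y(t')=S\hat y(t')\neq0$, which gives a pulse arriving still later. This is a contradiction. $\Box$

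\medskip
Next we construct a trajectory from rest to rest.

\begin{lemma}\label{ret}
Let $v\in V_c$ and $T_1>2L$. There is an identity
\begin{equation}\label{return}
\mP y=\sum_{j=1}^kg_j{\bf e}_{v,t_j},\qquad t_1<\dots<t_k\le t_1+T_1,\qquad g_j\ne0,\quad k\ge1,
\end{equation}
with polynomial coefficients, in which all times lie in one coset of $\Gamma$. Moreover, $y$ contains a pulse on every bond.
\end{lemma}
Proof: Let $\Lambda_N=\{\sum n_el_e:\ n_e\in\bZ,\ |n_e|\le N\}$, and fix an integer $M>T_1/\min l_e$. Since $|\Lambda_N|$ grows at most polynomially, there is $N$ with $T_1|\Lambda_N|>2L|\Lambda_{N+M}|$. For any interval $I'$,
\begin{equation}\label{avg}
\int_\bR\#\big((s+\Lambda_N)\cap I'\big)\,ds=|\Lambda_N|\,|I'|.
\end{equation}
As $\sum_bl_b=2L$, there is $s$ with
$$\#\big((s+\Lambda_N)\cap[0,T_1]\big)>\sum_b\#\big((s+\Lambda_{N+M})\cap(T_1-l_b,T_1]\big).$$
For $t$ in the set on the left, move ${\bf e}_{v,t}$ forward to the basis with $\tau=T_1$. Only the pulses counted on the right can appear. So these ${\bf e}_{v,t}$ are linearly dependent in $\mM$, over the field generated by the phases at times in $s+\Gamma$. Clearing denominators gives \eqref{return}.

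Let $\varrho(v')$ be the distance from $v$ to a vertex $v'$. By induction in time, $y_b(t)=0$ for $t<t_1+\varrho(o(b))$. Call $b$ {\it outward} if $\varrho(o(b))\le\varrho(o(\bar b))$. Such a bond does not start in $V_D$, and nothing arrives along $\bar b$ at time $t_1+\varrho(o(b))$. Hence $y_b(t_1+\varrho(o(b)))=Y(o(b))$, where $Y(v)=g_1$ and
$$Y(v')=\frac2{d_{v'}}\sum_{b'} z_{b'}\big(t_1+\varrho(o(b'))\big)\,Y(o(b')).$$
The sum is over the last bonds of the shortest paths from $v$ to $v'$, all of which are outward. Thus $Y(v')/g_1$ is a nonzero polynomial with positive coefficients, and $y$ has a pulse on every outward bond.

At a vertex $v'\notin V_D$, equation \eqref{tr} can be solved for the arriving waves:
$$\hat r_{\bar b}=\frac2{d_{v'}}\sum_{o(b')=v'}r_{b'}-r_b-g_{v'},\qquad o(b)=v',$$
with $g_{v'}=0$ if no control acts at $v'$. This has the same form as \eqref{tr}. The same argument, run backward from $t_k$, gives $\hat y_{\bar b}(t_k-\varrho(o(b)))\ne0$ for outward $b$. Every bond is outward or the reverse of an outward bond. $\Box$

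\begin{prop}\label{alg}
Assume {\rm (C)}, and let $I=(t_-,t_+)$ have length greater than $2L$. For every pulse $\delta_{b,t}$ there is an identity
\begin{equation}\label{cert}
\Delta\,\delta_{b,t}=\sum_jg_j{\bf e}_{v_j,t_j}+\mP y,\qquad v_j\in V_c,\quad t_j\in I,
\end{equation}
with Laurent polynomial coefficients and all times in $t+\Gamma$. Here $\Delta$ is a nonzero polynomial involving only phases $z_{b'}(t')$ with $t_-<t'$ and $t'+l_{b'}\le t_+$.
\end{prop}
Proof: Let $\mM_c\subset\mM$ be the span of all ${\bf e}_{v,t}$ with $v\in V_c$, $t\in\bR$. Call an edge {\it cleared} if all pulses on its two bonds lie in $\mM_c$. We use \eqref{return} with $2L<T_1<|I|$.

{\it Step 1. The edges of $F$ are cleared.} Let $b$ lie over an edge of $F$, and choose $t$ with $y_b(t)\neq0$ in \eqref{return}. Differentiate that identity with respect to $z_b(t)$, denoting the derivative by a dot:
$$\mP\dot y-y_b(t)\sum_{b'}S_{b'b}\,\delta_{b',t+l_b}=\sum_j\dot g_j{\bf e}_{v,t_j}.$$
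By \eqref{P}, the sum over $b'$ equals $z_b(t)^{-1}\delta_{b,t}$ in $\mM$. Hence $\delta_{b,t}\in\mM_c$, and by shifting this holds for all $t$.

{\it Step 2. All edges are cleared.} By \eqref{P}, if all pulses leaving a vertex lie in $\mM_c$, then so do all pulses travelling toward it. In particular, the edge at a controlled boundary vertex is cleared.

Now let $d_v\ge2$, and suppose that all bonds leaving $v$, except possibly $b_0$, lie over cleared edges. Choose another bond $b_1$ leaving $v$. Then
$$\delta_{\bar b_1,t-l_{b_1}}\equiv z_{\bar b_1}(t-l_{b_1})\Big(\frac2{d_v}{\bf e}_{v,t}-\delta_{b_1,t}\Big)$$
shows that $\delta_{b_0,t}\in\mM_c$ for all $t$. So the edge of $b_0$ is cleared too.

Thus, in the subgraph of edges that are not cleared, every vertex of degree one belongs to $V_D$. If this subgraph were nonempty, it would contain a cycle or a path joining two vertices of $V_D$. This contradicts (C) and Step 1. Hence $\mM_c=\mM$.

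{\it Step 3. Reduction to $I$.} Shifts of \eqref{return} express ${\bf e}_{v,t}$, in $\mM$, through the ${\bf e}_{v,t-(t_k-t_j)}$ with $j<k$. These steps are bounded below and are at most $T_1<|I|$. Starting from $t\ge t_+$, repeated replacement therefore ends in $I$. The case $t\le t_-$ is symmetric. So the ${\bf e}_{v,t}$ with $v\in V_c$, $t\in I$ span $\mM$.

Take the basis of Lemma \ref{basis} with $\tau=t_+$. The space $\mM$ is a direct sum over the cosets of $\Gamma$, and we work in one of them. The coordinates of ${\bf e}_{v,t}$, $t\in I$, lie in the subfield generated by the phases allowed in $\Delta$. Solvability of a linear system does not change under field extension. So each basis pulse is a combination of these vectors over that subfield. Expressing $\delta_{b,t}$ in the basis and clearing denominators gives \eqref{cert}. $\Box$

\subsection{The alternating field}

We may shift an identity in $\mathcal C$ with Laurent polynomial coefficients by $s$, substitute the true phases \eqref{phase}, and read the pulses as Dirac masses. The coefficients become analytic functions of $s$. Multiplying by a compactly supported $L^2$ function of $s$ and integrating, we obtain an identity between $L^2$ functions.

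Let $T>2L$. Fix $T_1\in(2L,T)$ and one identity \eqref{return}. Given $\om$ and $\theta$, call $a$ {\it regular} if the following hold.

\begin{itemize}
\item[(R1)] For some $\eta>0$, every state of the transport system at time $T$ is reached by a control supported in $[\eta,T-\eta]$.
\item[(R2)] No nonzero coefficient of $y$ in \eqref{return} becomes the zero function of $s$.
\end{itemize}
These conditions depend on $a$ only through $c=(c_e)_{e\in F}$.

\begin{lemma}\label{sub}
Suppose that for each $b$ and each $t\in[T-l_b,T]$ there is an identity \eqref{cert} with all $t_j\in(0,T)$, in which $\Delta\ne0$ at the true phases. Then {\rm (R1)} holds.
\end{lemma}
Proof: Let $k\in L^2(T-l_b,T)$ be supported near $t$. Multiply the shifted identity by $k(t+s)/\Delta(s)$ and integrate. We find that the source $k$ on the bond $b$ equals $\sum g_v{\bf e}_v+\mP y$, where $g_v,y\in L^2$, the $g_v$ have compact support in $(0,T)$, and $y$ has compact support.

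We have $\mP y=0$ after time $T$. The evolution is reversible, so $y$ has zero state at $T$. Hence the controls $g_v$ and the source $k$ produce the same state at $T$, namely $k$ on $b$ and zero on the other bonds. A finite cover of each $[T-l_b,T]$ completes the proof. $\Box$

\medskip
The true phases are far from independent, since they are all determined by one sinusoid. To handle this, let $R$ be the group ring of $\Gamma$ over $\bQ[X_e,Y_e:e\in F]$. It is an integral domain. Call $(\om,c)$ {\it generic} if the evaluation
$$X_e\mapsto c_e,\qquad Y_e\mapsto\overline{c_e},\qquad[\gamma]\mapsto e^{i\om\gamma}$$
is injective on $R$. In that case the numbers $\mu_{b,\gamma}=c_be^{i\om\gamma}$, for $b$ over $F$ and $\gamma\in\Gamma$, are linearly independent over $\bQ$.

For a polynomial $\Delta$ in the phases $z_b(t+\gamma)$, define a real analytic function $\widetilde\Delta$ on $\bC=\bR^2$ by substituting
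$$z_b(t+\gamma)=\exp\big(i\Re(\mu_{b,\gamma}\zeta)\big).$$
For the profile $\ep a$ and the shift $s$, the true value of $\Delta$ is
\begin{equation}\label{val}
\widetilde\Delta\big(\ep e^{i(\om(t+s)+\theta)}\big).
\end{equation}
If $(\om,c)$ is generic, distinct monomials give distinct plane waves in $\zeta$. So $\Delta\ne0$ implies $\widetilde\Delta\not\equiv0$.

We will use the following theorem of Ax \cite{Ax}. {\it If the analytic germs $h_1,\dots,h_n$ of one variable are linearly independent over $\bQ$ modulo constants, then the field $\bC(h_1,\dots,h_n,e^{h_1},\dots,e^{h_n})$ has transcendence degree at least $n+1$ over $\bC$.}

\begin{lemma}\label{ax}
Let $(\om,c)$ be generic. Let $\Delta_1,\Delta_2$ be given by Proposition \ref{alg} for the same pulse and for disjoint intervals $I_1,I_2$. Then the common zeros of $\widetilde\Delta_1$ and $\widetilde\Delta_2$ form a discrete subset of $\bC$.
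\end{lemma}
Proof: Otherwise this real analytic set contains a nonconstant analytic arc $\zeta(\tau)$. The two polynomials involve disjoint sets of variables, $n$ in total. Let $\mu_1,\dots,\mu_n$ be the corresponding numbers $\mu_{b,\gamma}$, and put $h_j=i\Re(\mu_j\zeta(\tau))$.

{\bf Case 1:} {\it the arc does not lie on a line.} Then the $h_j$ are linearly independent over $\bQ$ modulo constants. They all lie in the span of $\Re\zeta$ and $\operatorname{Im}\zeta$. By Ax's theorem, the $e^{h_j}$ generate a field of transcendence degree at least $n-1$. But they satisfy two nontrivial relations in disjoint sets of variables, so this degree is at most $n-2$, a contradiction.

{\bf Case 2:} {\it the arc lies on a line $\zeta_0+\tau\zeta_1$.} On this line, $\widetilde\Delta_k$ is an exponential sum in $\tau$ with one term for each monomial of $\Delta_k$. Since it vanishes, two frequencies coincide. So for $k=1,2$ there is a nontrivial integer combination $\nu_k$ of the $\mu_j$ belonging to $\Delta_k$ with $\Re(\nu_k\zeta_1)=0$. It follows that
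\begin{equation}\label{real}
\nu_1\overline{\nu_2}=\overline{\nu_1}\nu_2 ,
\end{equation}
and by genericity this is an identity in $R$.

Grade $R$ by $\deg X_e=l_e/2$, $\deg Y_e=-l_e/2$, $\deg[\gamma]=\gamma$. Conjugation changes the sign of the degree. By \eqref{phase}, $\mu_{b,\gamma}$ has degree $\gamma+l_b/2$. If $z_b(t+\gamma)$ occurs in $\Delta_k$, then $t+\gamma+l_b/2\in I_k$. Let $I_1$ be the earlier interval. Then all terms on the left of \eqref{real} have negative degree, and all terms on the right have positive degree. Both sides must vanish, which is impossible as $\nu_1,\nu_2\ne0$. $\Box$

\begin{prop}\label{reg}
Assume {\rm (C)}.

A) If $\om$ is admissible and $T>4L$, then for each $\theta$ the regular profiles are dense in $\mA$.

B) If $T>2L$, there exist $\theta$ and $\om_0>0$ such that, for all but countably many $\om\in(0,\om_0)$, there are arbitrarily small regular profiles.
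\end{prop}
Proof: The map $a\mapsto c$ from $\mA$ to $\bC^F$ is onto, since $\cos\om x$ and $\sin\om x$ are independent on any interval. If $(\om,c)$ is generic, then (R2) holds for $\ep a$ outside a discrete set of $\ep$. Indeed, if $\widetilde\Delta\not\equiv0$, then some Fourier coefficient of $\vartheta\mapsto\widetilde\Delta(\ep e^{i\vartheta})$ is a nonzero analytic function of $\ep$.

A) Since $\om$ is admissible, each nonzero element of $R$ gives a nonzero polynomial in $c,\bar c$. The ring $R$ is countable, so $(\om,c)$ is generic for almost every $c$, and hence for a dense set of $a$. Fix such an $a$.

For each $b$ and $t\in[T-l_b,T]$, apply Proposition \ref{alg} with $I_1=(0,T/2)$ and $I_2=(T/2,T)$. Small shifts of this pair of identities serve for all nearby $t$, so finitely many pairs suffice. By Lemma \ref{ax}, for $\ep>0$ outside a discrete set, no pair has a common zero on the circle $|\zeta|=\ep$. By \eqref{val} and Lemma \ref{sub}, (R1) then holds for $\ep a$. We can take $\ep$ arbitrarily close to 1.

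B) Fix $c$ with the $c_e,\overline{c_e}$ algebraically independent over $\bQ$. Then $(\om,c)$ is generic for all but countably many $\om$. Apply Proposition \ref{alg} with $I=(0,T)$, and as before select finitely many identities, with polynomials $\Delta_j$. The function
$$\Phi(\ep,\om,\vartheta)=\prod_j\widetilde\Delta_j(\ep e^{i\vartheta})$$
is real analytic on $\bR^3$ and not identically zero. Write
$$\Phi=\ep^k\big(\Phi_1(\om,\vartheta)+O(\ep)\big),\qquad\Phi_1=\om^n\big(\Phi_2(\vartheta)+O(\om)\big),\qquad\Phi_2\not\equiv0,$$
and choose $\theta$ with $\Phi_2(\theta)\ne0$. For small $\om>0$, $\Phi_1$ does not vanish for $|\vartheta-\theta|\le\om T$. For each such $\om$, the same is true of $\Phi$ when $\ep>0$ is small. Take $(\om,c)$ generic and a profile $a$ with coefficients $c$. By \eqref{val} and Lemma \ref{sub}, $\ep a$ is regular for all small $\ep>0$. $\Box$

\section{Exact controllability via perturbation of the profile}\label{s4}

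For a regular profile, $W$ has finite defect by Lemma \ref{comp}. The usual way to remove this defect relies on invariance under time translation, which our system lacks. We will instead vary the profile while keeping the phases fixed.

\begin{prop}\label{low}
Assume {\rm (C)}. Let $\om$ be admissible and $T>2L$. Every regular profile is a limit of profiles for which the system is exactly controllable in time $T$.
\end{prop}

Let $\mA_c\subset\mA$ be the affine space of profiles with the same $c$ as the given one. All of them are regular. Decrease $\eta$ so that $T-2\eta>T_1$, and consider the intervals $(t_-,t_+)$ with $0<t_-<\eta$ and $T-\eta<t_+<T$. By (R1) and Lemma \ref{comp}, the defect of $W$ is finite for each such interval and each $a\in\mA_c$.

Let $d$ be the least of these defects, attained at $a_*$ and $I_0$. Fix an interval $I$ of the same class with $\overline{I_0}\subset I$. Enlarging the interval cannot increase the defect. So for $a_*$ the defect equals $d$ on $I$ and on all small shifts of $I$. We will prove that $d=0$.

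\subsection{Solutions orthogonal to the reachable set}

In this subsection $a=a_*$. Consider the families $\psi_t\in X^*$, $t\in\bR$, with $\psi_{t'}=\psi_t\circ E(t,t')$. Let $N(I)$ be the space of those for which $\psi_{t_+}$ annihilates $\Ran W$. It has dimension $d$. We can write
$$\psi_t(\phi_1,\phi_2)=\int_\Om\phi_2\,\overline{w(t)}\,dx-\langle\phi_1,w_t(t)\rangle,$$
where $w\in C(\bR;\mH)$ is a weak solution of the homogeneous problem. We identify $\psi$ with $w$.

\begin{lemma}\label{an}
Every $w\in N(I)$ is a real analytic function of $t\in\bR$ with values in $\mH_0^1$.
\end{lemma}
Proof: For small $s$ we have $N(I+s)\subset N(I_0)$, and the dimensions agree. So $N(I+s)=N(I)$. Shifting $I$ by $s$ amounts to replacing $\theta$ by $\theta+\om s$. By (F2), the annihilator of the corresponding range has an analytic basis $\psi^1(s),\dots,\psi^d(s)$. Thus $\psi_{t_++s}=\sum\alpha_j(s)\psi^j(s)$.

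The generator of $E$ has the form $G(t)=G_0+Q(t)$, with $Q(t)$ bounded and analytic in $t$. Choose $\xi_1,\dots,\xi_d$ in the domain of $G_0$ so that the matrix $\psi^j(0)(\xi_k)$ is invertible. The equations
$$\frac d{ds}\psi_{t_++s}(\xi_k)=-\psi_{t_++s}\big(G(t_++s)\xi_k\big)$$
form a linear system for the $\alpha_j$ with analytic coefficients. Hence $\psi_t$ is analytic near $t_+$.

For any $t$ we have $\psi_{t+s}=\psi_{t_++s}\circ E(t_++s,t+s)$, and the last factor is analytic in $s$ by Lemma \ref{wp}. So $w$ is analytic on $\bR$ with values in $\mH$. The equation now shows that $(-\partial_x^2+q)w$ is analytic with values in $(\mH_0^1)^*$, and the lemma follows. $\Box$

\medskip
For $w\in N(I)$ we may therefore integrate by parts. The value of $\psi_{t_+}$ on the final state of $U(f,h)$ is
\begin{equation}\label{green}
\int_I\int_\Om h\,\overline w-\sum_{v\in V_c}\int_If_v(t)\,\overline{w(v,t)}\,dt .
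\end{equation}
Thus $N(I)$ consists exactly of the solutions, analytic in $t$, that vanish on $V_c\times I$.

\subsection{Removable forces}

We work on $I$. Call $u=U(f,0)$ a {\it return trajectory} if $Wf=0$. Call a force $h$ {\it removable} if the final state of $U(0,h)$ lies in $\Ran W$. Put $m(t)=p'(t)^2$. Although the field has only one harmonic, variations of its profile produce all powers of $m$.

\begin{lemma}\label{rem}
Let $a\in\mA_c$ have defect $d$. For every return trajectory $u$, every $\rho\in C_0^\infty(\mO)$ and every integer $k\ge1$, the force $\rho(x)m(t)^ku$ is removable.
\end{lemma}
Proof: We use induction on $k$, for all such $a$ at once. By Lemma \ref{wp} B), it suffices to show that $m^ku(x_0,\cdot)\delta_{x_0}$ is removable for each $x_0\in\mO$.

{\it Step 1. A point interaction as a limit of profiles.} Let $\kappa,\tau>0$ be small. Choose a real $\chi\in C_0^\infty(x_0-\tau,x_0+\tau)$ with
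$$\int\chi e^{i\om x}dx=0,\qquad\int\chi^2dx=\kappa .$$
Then $a+\chi'\in\mA_c$ and $\|\chi\|_{L^1}\le(2\tau\kappa)^{1/2}$. Conjugation by $e^{i\chi(x)p(t)}$ turns the operator for the profile $a+\chi'$ into
$$P^{\kappa,\tau}=P+2i\chi p'\partial_t+i\chi p''-\chi^2m .$$
It preserves the defect and the assertion of the lemma. We compare $P^{\kappa,\tau}$ with
$$P^\kappa u=Pu-\kappa\,m\,u(x_0,\cdot)\delta_{x_0}.$$
Both differ from $P$ by operators that are small from $\|\cdot\|_1$ to $\mS$. So their solution operators are given by Neumann series and are close to $U$.

Let $u^{\kappa,\tau}$, $u^\kappa$ be the solutions for the same $(f,h)$ of norm at most one. Then
$$\|u^{\kappa,\tau}-u^\kappa\|_0\le C\tau^{1/2}+C\kappa\|u^{\kappa,\tau}-u^\kappa\|_0+\big\|U\big(0,\chi^2mu^\kappa-\kappa mu^\kappa(x_0,\cdot)\delta_{x_0}\big)\big\|_0 .$$
The last term tends to zero with $\tau$, uniformly in $(f,h)$. This follows from Lemma \ref{wp} B), because the $u^\kappa$ form a precompact set in $C(\Om\times\overline I)$. Hence, for small fixed $\kappa$, the solution operators converge in norm as $\tau\to0$, as maps into $\|\cdot\|_0$.

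By (F1), the defects for $P^{\kappa,\tau}$ and $P^\kappa$ are at most $d$. The first is at least $d$ because $d$ is minimal. The second is then at least $d$, again by (F1). So all these defects equal $d$. By (F2), the kernels and ranges converge as $\tau\to0$, and also as $\kappa\to0$.

{\it Step 2. The case $k=1$.} A return trajectory $u$ for $P$ is the limit, in $\|\cdot\|_0$, of return trajectories $u^\kappa$ for $P^\kappa$. The equation $Pu^\kappa=\kappa mu^\kappa(x_0,\cdot)\delta_{x_0}$ shows that $mu^\kappa(x_0,\cdot)\delta_{x_0}$ is removable for $P$. Now let $\kappa\to0$.

{\it Step 3. From $k$ to $k+1$.} Put $g=m^k$. The induction hypothesis applies to $a+\chi'$, and hence to $P^{\kappa,\tau}$. Letting $\tau\to0$, we see that it holds for $P^\kappa$.

Let $u$ be a return trajectory for $P^\kappa$. Take $\rho\in C_0^\infty(\mO)$, equal to 1 near $x_0$ and monotone on each side of $x_0$. The function $\rho gu$ vanishes near the vertices, has zero initial and final states, and satisfies
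$$P^\kappa(\rho gu)=-\rho''gu-2\rho'gDu+\rho\,(2g'u_t+g''u).$$
So the right hand side is removable for $P^\kappa$. Its first term is removable by the induction hypothesis, and hence so is the sum of the other two.

Now shrink the support of $\rho$ to $x_0$. The last term tends to zero in $\mS$. By \eqref{riem}, the function $x\mapsto Du(x,\cdot)\in L^2(I)$ has one-sided limits at $x_0$. The equation $P^\kappa u=0$ gives
$$Du(x_0+,\cdot)-Du(x_0-,\cdot)=-\kappa\,m\,u(x_0,\cdot).$$
Lemma \ref{wp} B) carries over to $P^\kappa$ by the Neumann series. So the final state produced by $-2\rho'gDu$ converges to the one produced by $-2\kappa\,gm\,u(x_0,\cdot)\delta_{x_0}$. The range is closed, and therefore $m^{k+1}u(x_0,\cdot)\delta_{x_0}$ is removable for $P^\kappa$. Letting $\kappa\to0$ and using Step 1, we obtain the same statement for $P$. $\Box$

\subsection{Proof of Proposition \ref{low}}

Let $a=a_*$ and $w\in N(I)$. We first show that $w=0$ on $\mO\times\bR$.

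Extend return trajectories by zero outside $I$. By Lemma \ref{rem} and \eqref{green}, we have $\int m^ku\overline w\,dt=0$ for all $x\in\mO$ and $k\ge1$. Let $\mathcal G$ be the group of maps
$$t\mapsto t+n\pi/\om,\qquad t\mapsto(n\pi-2\theta)/\om-t,\qquad n\in\bZ .$$
The function $m=\om^2\sin^2(\om t+\theta)$ is invariant under $\mathcal G$, and is strictly monotone on a fundamental interval. By the Weierstrass theorem,
\begin{equation}\label{orbit}
\sum_{\sigma\in\mathcal G}(u\overline w)(x,\sigma t)=0,\qquad x\in\mO,\quad t\in\bR,
\end{equation}
for every return trajectory $u$.

We test this with narrow, rapidly oscillating pulses. Fix $e\in F$, let $b$ be $e$ with its given direction, and choose a pulse of $y$ on $b$ in \eqref{return}. By (R2), we can shift \eqref{return} so that its control times lie in $I$ and this pulse has a nonzero true coefficient. Let $t_*$ be its starting time. Avoiding countably many shifts, we may also assume that
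$$(n\pi-2\theta)/\om-2t_*\notin\Gamma,\qquad n\in\bZ .$$
Admissibility gives $n\pi/\om\notin\Gamma$ for $n\ne0$.

The pulses on $e$ travel along finitely many lines $t\pm x=\mbox{const}\in t_*+\Gamma$. Thus, for all but countably many $x_*\in\mO\cap e$, the point $(x_*,t_*+x_*)$ lies on exactly one of these lines, and none of its images under the other elements of $\mathcal G$ lies on any of them. Fix such an $x_*$.

Superpose the further shifts $|s|<s_0$ of \eqref{return} with the weight $e^{i\lambda s}$, where $s_0$ is small and fixed. We obtain controls $f_\lambda$ with $W^0f_\lambda=0$, and $f_\lambda\to0$ weakly as $\lambda\to\infty$. Let $r^\lambda_\pm$ be the transport solution. There is a neighbourhood $B$ of $(x_*,t_*+x_*)$ with the following properties. On $B$ we have $r_-^\lambda=0$, and $|r_+^\lambda|$ is bounded below independently of $\lambda$. On the other images of $B$ under $\mathcal G$, both $r_\pm^\lambda$ vanish.

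Since $JW-W^0$ is compact and $J$ is Fredholm, $Wf_\lambda\to0$. As $\Ran W$ is closed, a change of $f_\lambda$ by $o(1)$ gives a return trajectory $u^\lambda$. Then $u^\lambda\to0$ uniformly, and by Lemma \ref{comp},
$$2u_t^\lambda=r_+^\lambda+r_-^\lambda+o(1)\quad\mbox{in }L^2(\Om\times I).$$
Differentiating \eqref{orbit} in $t$, we get $r_+^\lambda\overline w\to0$ in $L^2(B)$. Hence $w=0$ on $B$. By Lemma \ref{an}, $w(x_*,t)=0$ for all $t$. The points $x_*$ are dense, so $w=0$ on $\mO\times\bR$.

It follows that every $w\in N(I)$ solves the homogeneous problem with $A=0$. Then $w_t$ does too, and it vanishes on $\mO$ and on $V_c$. So $\partial_t$ maps the finite dimensional space $N(I)$ into itself.

If $d>0$, then $N(I)$ contains a nonzero solution $e^{\mu t}\phi(x)$. Consider the subgraph of edges on which $\phi\not\equiv0$. By uniqueness for the Cauchy problem for ordinary differential equations, it contains no edge of $F$, and all its vertices of degree one lie in $V_D$. This contradicts (C). Hence $d=0$.

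Finally, apply (F3) on the line through $a_*$ and the given profile. The operator $W$ on $I$ is onto for a dense set of points of this line. Extending the controls by zero gives exact controllability on $(0,T)$. $\Box$

\subsection{Proofs of Theorems \ref{thm1} and \ref{thm2}}

Let $4L<T'<T$. For fixed $\theta$, the profiles giving exact controllability in time $T'$ form an open set, by Lemma \ref{wp} and (F1). This set is dense by Propositions \ref{reg} A) and \ref{low}.

Choose $\theta_1,\dots,\theta_n$ so that, for every $\theta$, there are $j$ and $s\in[0,T-T']$ with $\theta+\om s=\theta_j$ modulo $2\pi$. The intersection of the $n$ corresponding sets of profiles is open and dense. For $a$ in it and any $\theta$, every state is reached at time $T$ by a control supported in $[s,s+T']$. This proves Theorem \ref{thm1}.

Theorem \ref{thm2} follows from Propositions \ref{reg} B) and \ref{low}, after discarding the countably many $\om$ that are not admissible. $\Box$

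\subsection{The lasso in a constant field}

\begin{prop}\label{lasso}
Let $\Om$ be a ring with one attached edge, controlled only at the boundary vertex. Let $A=a(x)$ be supported inside the ring, with flux $\Theta=\int a\,dx\notin\pi\bZ$. Then the system is exactly controllable in every time $T>2L$.
\end{prop}
Proof: The phases are constant. So Lemma \ref{basis}, the construction of \eqref{return}, and Step 3 in the proof of Proposition \ref{alg} apply with $K=\bC$ and the true phases.

Let $b,\bar b$ be the bonds of the ring and $v$ the interior vertex. The attached edge is cleared, so ${\bf e}_{v,t}\in\mM_c$ and $\delta_{b,t}+\delta_{\bar b,t}\in\mM_c$ for all $t$. Moving this sum forward by \eqref{P} gives $e^{i\Theta}\delta_{\bar b,t}+e^{-i\Theta}\delta_{b,t}\in\mM_c$ for all $t$. Since $e^{i\Theta}\ne e^{-i\Theta}$, the ring is cleared. Hence (R1) holds by Lemma \ref{sub}.

Choose $I_0$ and $I$ as above, minimizing the defect over the intervals only. Lemma \ref{an} applies, and $\partial_t$ acts on $N(I)$ because the equation is autonomous. If $N(I)\ne0$, we get an eigenfunction $\phi$ of the self-adjoint operator $-D^2+q$ that vanishes on the attached edge. On the ring, $\phi=C\exp(i\int_0^xa)\,Z(x)$, where $Z$ is real, $Z(0)=Z(l_b)=0$ and $Z'(0)=1$. The condition at $v$ reads $C(1-e^{i\Theta}Z'(l_b))=0$. As $e^{i\Theta}$ is not real, $C=0$, a contradiction. $\Box$

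\section{Non-controllability}\label{s5}

By Lemma \ref{comp}, to prove Theorem \ref{thm3} it suffices to show that $W^0$ has infinite defect. Let $r$ be the uncontrolled transport solution with a given state at $T$. Since $S$ is orthogonal, $(W^0)^*$ maps this state to the functions
\begin{equation}\label{obs}
-\frac2{d_v}\sum_{o(b)=v}r_b(t),\qquad v\in V_c,\quad 0<t<T.
\end{equation}

\subsection{Failure of (C), and constant fields}

In cases a) and b) there is a constant vector $\xi\ne0$ with
\begin{equation}\label{flow}
z_b(t)\xi_b=-\xi_{\bar b}\quad\mbox{for all }b,t,\qquad\sum_{o(b)=v}\xi_b=0\quad\mbox{for }v\notin V_D.
\end{equation}
In case a), take a cycle or path that violates (C). Put $\xi=1$ along it, $\xi=-1$ on the reversed bonds, and $\xi=0$ elsewhere. In case b) the phases are constant and $z_bz_{\bar b}=1$, so the first condition leaves one unknown for each edge. The number of edges exceeds the number of vertices outside $V_D$ by $\beta-1+|V_D|\ge1$, so $\xi$ exists.

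By Dirichlet's approximation theorem, there are $\lambda_n\to\infty$ with $e^{i\lambda_nl_e}\to1$ for all $e$. By \eqref{flow}, $r^n=\xi e^{i\lambda_nt}$ satisfies $\mP r^n\to0$ uniformly, and \eqref{obs} vanishes for $r^n$. The states of $r^n$ at $T$ have constant norm and tend weakly to zero, and their images under $(W^0)^*$ tend to zero. So $W^0$ has infinite defect. $\Box$

\subsection{Short times}

Assume c), and fix an integer $M>T/\min l_e$. Choose $N$ with $T|\Lambda_{N+M}|<2L|\Lambda_N|$. By \eqref{avg}, for all $s$ in some interval,
$$\sum_b\#\big((s+\Lambda_N)\cap(T-l_b,T)\big)>\#\big((s+\Lambda_{N+M})\cap(0,T)\big).$$
We take this interval shorter than the gaps of $\Lambda_{N+M}$.

The values of the final state at the points counted on the left affect \eqref{obs} only at the points counted on the right. The resulting matrix has a unit null vector, which can be chosen measurably in $s$. Multiplying it by arbitrary $L^2$ functions of $s$, we see that $(W^0)^*$ has an infinite dimensional kernel. This completes the proof of Theorem \ref{thm3}. $\Box$

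\medskip
{\bf Remark.} The bound $4L$ in Theorem \ref{thm1} cannot be lowered below $3L$. Let $\Om$ be a ring with one vertex, and let $2L<T<3L$. For $T-L<t<2L$, the final state of the transport system is
$$(r_b(t),r_{\bar b}(t))=g(t)\,(1,1)+g(t-L)\,\big(z_b(t-L),z_{\bar b}(t-L)\big).$$
By \eqref{phase}, the two phases coincide when $\cos(\om(t-L/2)+\theta)=0$. If $\om(3L-T)>\pi$, such a $t$ exists, and $W^0$ has infinite defect for every profile. We do not know the best constant between 3 and 4.

\end{document}
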